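# Accelerating Relatively Smooth Distributed Optimization: Local Steps and the Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson likelihoods, log-optimal portfolios and D-optimal design are smooth relative to Burg's entropy but have no Lipschitz gradient. The Bregman gradient method minimizes such objectives in $O(\kappa)$ communication rounds, where $\kappa=LD/\epsilon$, $L$ is the relative smoothness constant and $D$ is the initial divergence. Whether this can be accelerated has been open. We show that with local steps the dimension-free round complexity is $\Theta(\kappa^{2/3})$. More generally, for the kernel with Hessian $\operatorname{diag}(x_i^{-\alpha})$ and $1<\alpha\le2$, it is $\Theta(\kappa^{\alpha/(2\alpha-1)})$. For Shannon's entropy, at most a logarithmic factor can be saved. The algorithm performs dual ascent on the consensus Lagrangian and uses strong concavity of the dual to pay for long mirror steps at the coordinator. The lower bound holds for every randomized protocol, even with superpolynomial message lengths.

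## 1 Introduction

This paper studies the problem

$$\min_{x\in\mathcal X}F(x):=\frac1M\sum_{m=1}^MF_m(x),\qquad \mathcal X\subseteq\mathbb R^d_{>0},\tag{1}$$

in which client $m$ holds the convex function $F_m$ and communicates with a coordinator. We assume *relative smoothness*: $Lh-F_m$ is convex for a known kernel $h$ [5, 13]. A central example is Burg's entropy $h(x)=-\sum_i\log x_i$, which covers Poisson inverse problems, portfolio selection and D-optimal design.

| Algorithms | Burg, convex | Burg, strongly convex | $1<\alpha<2$, convex | Shannon, convex |
|---|---|---|---|---|
| Bregman gradient [5, 13] | $O(\kappa)$ | $\widetilde O(\kappa)$ | $O(\kappa)$ | $O(\kappa)$ |
| **Corollary 5** | $O(\kappa^{2/3})$ | $\widetilde O(\kappa^{2/3})$ | $O(\kappa^{\alpha/(2\alpha-1)})$ | N/A |
| **Lower bound, Theorem 6** | $\Omega(\kappa^{2/3})$ | $\Omega(\kappa^{2/3})$ | $\Omega(\kappa^{\alpha/(2\alpha-1)})$ | $\Omega(\kappa/\log\kappa)$ |

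*Table 1: Dimension-free round complexities. Here $\kappa=LD/\epsilon$ for convex problems and $\kappa=L/\mu$ for relatively strongly convex ones. Constants may depend on $\alpha$.*

Acceleration was raised as a question when relative smoothness was introduced [5, 13]. Dragomir et al. [8] ruled it out for first-order methods when an adversary also chooses the kernel, which does not decide the question for any particular kernel. Existing accelerated guarantees depend on additional geometric constants that are unbounded for Burg's entropy [10, 18, 21].

In distributed learning the scarce resource is often the number of rounds, and a client can do more in a round than evaluate one gradient. Yang et al. [22] explain the value of local steps in the Euclidean case through the Lagrangian. Primal minimization is local, only dual updates need communication, and smoothness makes the dual strongly concave. They also move curvature from the clients to the coordinator. We use these ideas to determine the round complexity of (1).

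**Our Contributions.** We treat the power kernels, which interpolate between Shannon's entropy ($\alpha=1$) and Burg's entropy ($\alpha=2$). Let $\gamma=\alpha/(2\alpha-1)$.

(A) Upper bound: For $\alpha>1$, a primal-dual local method needs $O(\kappa^\gamma)$ rounds for convex problems and $\widetilde O(\kappa^\gamma)$ rounds for strongly convex ones. It allows arbitrary convex constraints and assumes no similarity between clients. For Burg's entropy each client uses $\widetilde O(\kappa)$ gradients in total, as in the unaccelerated method.

(B) Lower bound: The exponent $\gamma$ is optimal for every $\alpha\in[1,2]$, with no span or oracle restriction. In particular, no protocol with polynomial-length messages attains Nesterov's $\sqrt\kappa$ for these kernels.

In summary, the optimal error after $T$ rounds is of order $LD/T^{3/2}$ in Burg geometry, strictly between the unaccelerated and the Euclidean rates.

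### 1.1 Related Work

**Bregman acceleration:** The rate of Hanzely et al. [10] is governed by a triangle scaling exponent, which is at most one for our kernels. Their adaptive variant certifies faster rates after the run. The recent $T^{-2}$ guarantees in [18, 21] require certain geometric parameters to stay bounded. Aguirre and Ostrovskii [1] exclude first-order acceleration for Shannon's entropy, up to a logarithm. Our lower bound for that kernel allows unlimited local computation.

**Primal-dual algorithms:** Our local step is a proximal dual step [6] computed by a local solver, as in [17]. The coordinator uses optimistic mirror descent [16], and the decreasing regularization schedule follows [2]. Bregman ADMM [20] has a $T^{-1}$ guarantee.

**Lower bounds:** The multi-round bounds of Arjevani and Shamir [3] place structural assumptions on the algorithm. Communication complexity has given unrestricted round lower bounds for linear programming [4]. We reduce from pointer chasing [14, 15], using a construction analogous to smooth convex interpolation [19].

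## 2 Preliminary

**Notation and Acronym.** Products, powers and inequalities of vectors are coordinatewise, and $\|e\|_\rho^2=\sum_i\rho_ie_i^2$. We write $\operatorname{avg}$ for the average over clients and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The acronyms (C) and (SC) stand for convex and relatively strongly convex.

The kernel is $h(x)=\sum_i\phi(x_i)$ with $\phi''(t)=t^{-\alpha}$. For $\alpha>1$ we fix its linear term by $\phi'(t)=-t^{1-\alpha}/(\alpha-1)$.

**Assumption 1.** (1) Each $F_m$ is convex and differentiable on $\mathbb R^d_{>0}$, and $Lh-F_m$ is convex. In (SC), $F_m-\mu h$ is also convex, with $0<\mu\le L$. (2) The set $\mathcal X$ is convex, is relatively closed in $\mathbb R^d_{>0}$, and contains a starting point $x_\circ$. Problem (1) has a minimizer $x^*$ with $D_h(x^*,x_\circ)\le D$.

The kernel, $\mathcal X$, $x_\circ$ and the parameters are public. In one round the coordinator sends a message to each client and receives a reply. At the end it outputs $\hat x\in\mathcal X$, which is *$\epsilon$-optimal* if $F(\hat x)-F(x^*)\le\epsilon$. We assume $\epsilon\le LD$.

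The following fact distinguishes $\alpha>1$ from Shannon's entropy.

**Lemma 1.** *Let $\alpha\in(1,2]$, let $G$ be convex and differentiable, and let $h-G$ be convex. Then $c_i=\sup_x\partial_iG(x)$ is finite, and $f=G-\langle c,\cdot\rangle$ satisfies $\phi'(x_i)\le\partial_if(x)\le0$ for all $x$ and $i$.*

## 3 Acceleration with Local Steps

Throughout this section $\alpha\in(1,2]$. We divide the objective by $L$, so that $L=1$. We also intersect $\mathcal X$ with $\{x:D_h(x,x_\circ)\le D\}$, so that it is bounded.

### 3.1 A Primal-Dual Algorithm

In (SC), we move curvature to the coordinator by setting $G_m=F_m-\mu D_h(\cdot,x_\circ)$. In (C), we set $G_m=F_m$, and $\mu$ denotes a regularization weight. Let $G=\operatorname{avg}G_m$. Write $G_m=f_m+\langle c_m,\cdot\rangle$ as in Lemma 1, and let $\bar c=\operatorname{avg}c_m$. The Lagrangian of the constraints $x_m=y$ is

$$\mathcal L(x,y,\lambda)=\operatorname{avg}\big[f_m(x_m)+\langle\lambda_m,y-x_m\rangle\big]+\langle\bar c,y\rangle .$$

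The method runs in stages. A stage with center $w\in\mathcal X$ and weight $\mu\le1$ uses

$$s=4\mu^{-1/(2\alpha-1)},\quad K=\frac{2^{20}}{\alpha-1},\quad T=\lceil64Ks^\alpha\rceil,\quad \sigma=sw,\quad\rho=\sigma^{-\alpha}.$$

We have not optimized the constants. The clients' points, the coordinator's points and the multipliers lie respectively in

$$Q=\{x\ge w/2\},\qquad Y=(w+\mathcal X)/2,\qquad \mathcal B=\{\lambda:\phi'(w/2)\le\lambda\le0\}.$$

The coordinator uses a regularizer, a shifted kernel and a nonlinear model:

$$r(y)=\langle\bar c,y\rangle+\frac\mu2D_h(2y-w,x_\circ),\qquad \omega(y)=Kh(y+\sigma),$$

$$\ell(y;\lambda)=\langle\lambda,y\rangle+\sum_i\int_0^{y_i}(\phi'(\tau)-\lambda_i)_+\,d\tau .$$

The model is convex, with slopes $\max\{\lambda_i,\phi'(y_i)\}$. It flattens where Lemma 1 says that the objective must flatten, which keeps the long steps allowed by $\omega$ from overshooting.

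**Algorithm 1 (one stage).** Set $y^0=z^0=x_m^0=w$. Each client uploads $\lambda_m^0=\nabla f_m(w)$. Write $\ell_t=\ell(\cdot\,;\operatorname{avg}\lambda_m^t)$. For $t=1,\dots,T$:

1. The coordinator broadcasts $y^t=\arg\min_{y\in Y}\{r(y)+\ell_{t-1}(y)+D_\omega(y,z^{t-1})\}$.
2. By local steps, client $m$ computes $x_m^t=\arg\min_{x\in Q}\{f_m(x)-\langle\lambda_m^{t-1},x\rangle+\frac12\|x-y^t\|_\rho^2\}$.
3. Client $m$ uploads $\lambda_m^t=\lambda_m^{t-1}+\rho(y^t-x_m^t)$.
4. The coordinator sets $z^t=\arg\min_{z\in Q}\{\ell_t(z)-\langle\nabla\ell_{t-1}(y^t),z\rangle+D_\omega(z,y^t)\}$.

Output $w^+=(w+\bar y)/2$, where $\bar y=\frac1T\sum_{t=1}^Ty^t$.

The minimum in Step 1 is attained because $\mathcal X$ is bounded and $\phi'(0^+)=-\infty$. The local problems may be solved inexactly. Call a pair $(x,\lambda)\in Q\times\mathcal B$ *$\eta$-accurate* for client $m$ if

$$f_m(u)\ge f_m(x)+\langle\lambda,u-x\rangle-\eta\quad\text{for all }u\in Q.\tag{2}$$

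Exact steps produce $0$-accurate pairs (Appendix B.3).

**Restarts.** Stage $j=0,1,\dots$ has target $\Delta_j=0.9^jD$ and is centered at the previous output. Its weight is $\mu_j=0.9^j$ in (C) and $\mu_j=\mu$ in (SC). The first center minimizes $\langle\nabla G(x_\circ),x\rangle+(1+\mu_0)D_h(x,x_\circ)$ over $\mathcal X$. We return the current center once $2\Delta_j\le\epsilon$.

### 3.2 Convergence Analysis

We measure progress by

$$P(x)=F(x)-F(x^*)+\mu D_h(x^*,x)+\begin{cases}\mu D_h(x,x_\circ)&\text{in (C)},\\0&\text{in (SC)}.\end{cases}$$

Put $\beta=\mu D_h(x^*,x_\circ)$ in (C) and $\beta=0$ in (SC).

**Theorem 2 (Outer-loop Complexity).** *Suppose that $P(w)\le2\Delta$ and $\beta\le\Delta$. Suppose that the identity in Step 3 holds and that all pairs $(x_m^t,\lambda_m^t)$, $0\le t\le T$, are $\eta$-accurate with $\eta=\Delta/256$. Then $P(w^+)\le1.77\Delta$.*

The proof rests on the following form of dual strong concavity, which is a variant of Bregman cocoercivity [7]. For scalars $\delta$ and $x>0$, let

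$$H(\delta;x)=\frac{\delta^2x^\alpha}{1+|\delta|x^{\alpha-1}}.$$

**Proposition 3.** *Let $f$ be differentiable with $h-f$ convex. Suppose that $f(x+e)\ge f(x)+\langle\lambda,e\rangle-\eta$ whenever $|e|\le x/2$ and $e$ is supported on $I\subseteq[d]$. Then*

$$\sum_{i\in I}H(\lambda_i-\partial_if(x);x_i)\le8\eta.$$

Below the threshold $\sigma_i$, the curvature of $\omega$ is essentially constant and the Euclidean primal-dual argument applies. Above it, the dual is concave enough to absorb the change of metric. The initial primal and dual distances contribute errors of order $s^{1-\alpha}\Delta/(\mu T)$ and $s^\alpha\Delta/T$. Balancing them gives $T\asymp\mu^{-\gamma}$.

For the implementation, let $\Lambda\ge2$ bound $d$, $D$, $L/\epsilon$, $1/(\alpha-1)$, every $\|\nabla F_m(x_\circ)\|_\infty/L$, and the entries of $x_\circ$ and their reciprocals. In (SC), let it also bound $L/\mu$.

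**Lemma 4 (Inner-loop Complexity).** *The restarted method can be implemented with $O(d\log\Lambda)$ bits per message and $O(s^{\alpha/2}\log\Lambda)$ gradients per client and round. This increases the number of rounds by at most a constant factor.*

**Corollary 5 (Total Complexity).** *Under Assumption 1, the method finds an $\epsilon$-optimal point at the following cost.*

- ***(C)**, with $\kappa=LD/\epsilon$: $O(\kappa^\gamma/(\alpha-1))$ rounds and $\widetilde O_\alpha(\kappa^{3\gamma/2})$ gradients per client.*
- ***(SC)**, with $\kappa=L/\mu$: $O(\kappa^\gamma\log(2LD/\epsilon)/(\alpha-1))$ rounds and $\widetilde O_\alpha(\kappa^{3\gamma/2})$ gradients per client.*

**Remark 1.** For Burg's entropy, $\{x:D_h(x,x_\circ)\le D\}$ is compact in the open orthant. The output therefore competes with every feasible point of this set, even if the original problem has its infimum on the boundary.

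**Remark 2.** The method needs only broadcasts and averages. On a connected network, a breadth-first spanning tree implements each round in time proportional to the diameter.

## 4 A Matching Lower Bound

**Theorem 6.** *Fix $\alpha\in[1,2]$. Let $M\ge2$, let $\kappa$ be sufficiently large, and let $d\ge C\kappa^4$ for a universal constant $C$. There are parameters with $LD/\epsilon\le\kappa$ and $\mathcal X=\mathbb R^d_{>0}$ such that the following holds. Suppose that a randomized protocol uploads at most $2^{d^{1/4}}$ bits and returns an $\epsilon$-optimal point with probability at least $2/3$ on every (C) instance. Then its number of rounds is*

$$\Omega_\alpha(\kappa^\gamma)\quad\text{if }\alpha>1,\qquad\Omega(\kappa/\log\kappa)\quad\text{if }\alpha=1.$$

*The same holds in (SC), with $L/\mu\le\kappa$ and $\epsilon=\mu D$.*

The hard functions are built from the dual side. Every candidate pointer sequence has its own multiplier, and a concave term in the multipliers makes the functions relatively smooth.

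**Remark 3.** The theorem concerns high dimension, and its $D$ grows with $d$. Its instances have $\Lambda=d^{O(1)}$, so our protocol solves them with $O(d\log d)$-bit messages. In (SC), it does not show that the logarithm in Corollary 5 is necessary.

## 5 Conclusion and Future Directions

Dual ascent with local steps is round-optimal for every power kernel with $1<\alpha\le2$, and its advantage vanishes at Shannon's entropy. We do not know whether one gradient per round suffices for the exponent $2/3$. Stochastic gradients and the log-determinant kernel are natural next cases.

## Appendix A. Proofs for Preliminaries

**Proof for Lemma 1.** Let $\mathbf e_i$ be the $i$-th unit vector. Since $\phi$ decreases, $D_h(x+t\mathbf e_i,x)\le-t\phi'(x_i)$ for $t>0$. For any $x'$, convexity and relative smoothness give

$$G(x')+\langle\nabla G(x'),x+t\mathbf e_i-x'\rangle\le G(x+t\mathbf e_i)\le G(x)+t\partial_iG(x)-t\phi'(x_i).$$

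Divide by $t$ and let $t\to\infty$ to get $\partial_iG(x')\le\partial_iG(x)-\phi'(x_i)$. Now take the supremum over $x'$. ∎

## Appendix B. Proofs for the Algorithm

### B.1 Useful Lemmas

The function $H$ is even and convex in $\delta$ and nondecreasing in $x$. It satisfies

$$\tfrac12\min\{\delta^2x^\alpha,|\delta|x\}\le H(\delta;x)\le\min\{\delta^2x^\alpha,|\delta|x\},$$

and $H(a\delta;bx)\le a^2b^2H(\delta;x)$ for $a,b\ge1$. Consequently $H(\sum_{j=1}^k\delta_j;x)\le k\sum_jH(\delta_j;x)$.

**Proof for Proposition 3.** For $|e|\le x/2$, relative smoothness gives

$$f(x+e)\le f(x)+\langle\nabla f(x),e\rangle+2\sum_ix_i^{-\alpha}e_i^2.\tag{3}$$

With $\delta=\lambda-\nabla f(x)$, it follows that $\sum_{i\in I}(\delta_ie_i-2x_i^{-\alpha}e_i^2)\le\eta$. Take $e_i=\frac14\operatorname{sign}(\delta_i)\min\{|\delta_i|x_i^\alpha,x_i\}$ on $I$. Each summand is then at least $|\delta_ie_i|/2\ge H(\delta_i;x_i)/8$. ∎

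Let $\lambda_m^*=\nabla f_m(x^*)$. For any $x$, and for any $\eta$-accurate pair $(x,\lambda)$, the proposition gives respectively

$$\sum_iH(\lambda^*_{m,i}-\partial_if_m(x);x_i)\le8D_{f_m}(x,x^*),\qquad\sum_{i:\,x_i\ge w_i}H(\lambda_i-\partial_if_m(x);x_i)\le8\eta.\tag{4}$$

**Lemma 7.** *Let $f=\operatorname{avg}f_m$ and $\lambda\in\mathcal B$. If $f\ge\langle\lambda,\cdot\rangle+b$ on $Q$, then $f\ge\ell(\cdot\,;\lambda)+b$ on $Q$.*

*Proof.* Let $\tau_i\in[w_i/2,\infty]$ solve $\phi'(\tau_i)=\lambda_i$. For $u\in Q$, put $x=\min\{u,\tau\}\in Q$. Raise the coordinates from $x$ to $u$ one at a time. By Lemma 1,

$$f(u)\ge f(x)+\sum_i\int_{x_i}^{u_i}\phi'\ge b+\langle\lambda,x\rangle+\sum_i\int_{x_i}^{u_i}\phi'=b+\ell(u;\lambda).\qquad∎$$

**Lemma 8.** *The function $A(x)=\langle\nabla h(x)-\nabla h(x_\circ),x-x^*\rangle$ is convex, and $P=G-G(x^*)+\mu A+\beta$. For $x\in\mathcal X$,*

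$$\langle\nabla G(x^*),x-x^*\rangle+\mu A(x)+\beta\ge\mu D_h(x^*,x).\tag{5}$$

*In particular, $P(x)\ge D_G(x,x^*)+\mu D_h(x^*,x)$.*

*Proof.* Up to affine terms, $A$ is the sum of the convex functions $(x_i^*x_i^{1-\alpha}-x_i^{2-\alpha})/(\alpha-1)$. The three-point identity [11] gives $A(x)=D_h(x^*,x)+D_h(x,x_\circ)-D_h(x^*,x_\circ)$, and hence the formula for $P$. The difference between the two sides of (5) is at least $\langle\nabla F(x^*),x-x^*\rangle\ge0$. In (C) this uses $D_h(x,x_\circ)\ge0$, and in (SC) it uses the convexity of $D_h(\cdot,x_\circ)$. ∎

### B.2 Proof for Theorem 2

Set $u=(w+x^*)/2\in Y$, $v^t=2y^t-w\in\mathcal X$ and $d_m^t=y^t-x_m^t$. Define

$$S_t=\operatorname{avg}\|d_m^t\|_\rho^2,\qquad\Gamma_t=\operatorname{avg}D_{f_m}(x_m^t,x^*),\qquad\Sigma=\sum_{t=0}^T\Gamma_t .$$

Then $S_0=0$. By Lemma 8, $\Gamma_0\le2\Delta$ and $\mu D_h(x^*,w)\le2\Delta$.

**Step 1: the initial primal distance.** The function $\varphi(a)=D_\phi(1+a,1)$ is convex and vanishes at zero. Also $D_\phi(cx,cy)=c^{2-\alpha}D_\phi(x,y)$. With $a_i=x_i^*/w_i-1$,

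$$D_\omega(u,w)=K\sum_i((1+s)w_i)^{2-\alpha}\varphi\Big(\frac{a_i}{2(1+s)}\Big)\le\frac K2s^{1-\alpha}D_h(x^*,w)\le\frac{T\Delta}{256}.\tag{6}$$

The last step uses $1/\mu\le s^{2\alpha-1}/4$.

**Step 2: the coordinator's inequality.** Let $p=\nabla\ell_{t-1}(y^t)$ and $\zeta=\nabla\ell_t(y^t)-p$. The optimality conditions for $y^t$ and $z^t$ give

$$\langle\nabla r(y^t)+p,y^t-u\rangle\le D_\omega(u,z^{t-1})-D_\omega(u,y^t)-D_\omega(y^t,z^{t-1}),$$

$$\ell_t(z^t)-\ell_t(u)-\langle p,z^t-u\rangle\le D_\omega(u,y^t)-D_\omega(u,z^t)-D_\omega(z^t,y^t).$$

Add them and use the convexity of $\ell_t$ to obtain

$$\langle\nabla r(y^t),y^t-u\rangle+\ell_t(y^t)-\ell_t(u)\le D_\omega(u,z^{t-1})-D_\omega(u,z^t)+E_t,\tag{7}$$

where $E_t=\langle\zeta,y^t-z^t\rangle-D_\omega(z^t,y^t)-D_\omega(y^t,z^{t-1})$.

**Step 3: stability.** In this step and the next we fix a coordinate and omit its index. Put $y=y^t$ and $R=y+\sigma$. The objective defining $z^t$ has the increasing derivative $\ell_t'(z)-p+\omega'(z)-\omega'(y)$, where $\phi'(z)\le\ell_t'(z)\le0$ and $\phi'(y)\le p\le0$.

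At $z=y+R/8$ this derivative is at least $\phi'(R/8)+KR^{1-\alpha}/16>0$. If $z=y-R/8$ is feasible, then $y\ge R/8$, and the derivative there is at most $-\phi'(R/8)-KR^{1-\alpha}/8<0$. Hence $z^t$ exists and

$$|z^t-y^t|\le(y^t+\sigma)/8.\tag{8}$$

This also holds for $t=0$. Between $y$ and $z^t$ we therefore have $\omega''\ge KR^{-\alpha}/2$, so

$$\zeta(y-z^t)-D_\omega(z^t,y)\le \zeta^2R^\alpha/K=:\mathcal E.$$

Writing $\delta_m=\lambda_m^t-\lambda_m^{t-1}=\rho d_m^t$, we also have $|\zeta|\le\min\{|\operatorname{avg}\delta_m|,|\phi'(y)|\}$.

**Step 4: absorbing the error.** There are three cases.

*(a) $y\le\sigma$.* Then $\mathcal E\le\frac4K\operatorname{avg}\rho(d_m^t)^2$.

*(b) $y>\sigma$ and $y^{t-1}<y/2$.* By (8), $z^{t-1}\le3y/4$. Therefore

$$\mathcal E\le\frac{4y^{2-\alpha}}{K(\alpha-1)^2}\le\frac{Ky^{2-\alpha}}{128}\le D_\omega(y,z^{t-1}).$$

*(c) $y>\sigma$ and $y^{t-1}\ge y/2$.* The two bounds on $\zeta$ and the convexity of $H$ give

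$$\mathcal E\le\frac{8H(\operatorname{avg}\delta_m;y)}{K(\alpha-1)}\le2^{-17}\operatorname{avg}H(\delta_m;y).$$

If $\max\{|d_m^t|,|d_m^{t-1}|\}\ge y/4$, then

$$H(\delta_m;y)\le\rho|d_m^t|y\le4\rho\big((d_m^t)^2+(d_m^{t-1})^2\big).$$

Otherwise $x_m^t,x_m^{t-1}\ge y/4\ge w$, because $s\ge4$. Splitting $\delta_m$ into four differences gives

$$H(\delta_m;y)\le64\sum_{\tau\in\{t-1,t\}}\Big[H\big(\lambda_m^\tau-\partial f_m(x_m^\tau);x_m^\tau\big)+H\big(\lambda_m^*-\partial f_m(x_m^\tau);x_m^\tau\big)\Big].$$

Summing all three cases over the coordinates and applying (4) yields

$$E_t\le2^{-15}(S_t+S_{t-1})+2^{-8}(\Gamma_t+\Gamma_{t-1}+2\eta).\tag{9}$$

**Step 5: the Lagrangian gap.** By the definition of $r$,

$$\langle\nabla r(y^t),y^t-u\rangle=\langle\bar c,y^t-u\rangle+\tfrac\mu2A(v^t).$$

Average (2) over the clients and apply Lemma 7. Since $\ell(y;\lambda)\ge\langle\lambda,y\rangle$,

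$$\ell_t(y^t)-\ell_t(u)\ge\operatorname{avg}\big[f_m(x_m^t)+\langle\lambda_m^t,d_m^t\rangle-f_m(u)\big]-\eta.$$

For any test multipliers $g=(g_m)$, the dual update gives

$$\langle\lambda_m^t-g_m,d_m^t\rangle=\tfrac12\|\lambda_m^t-g_m\|_{1/\rho}^2-\tfrac12\|\lambda_m^{t-1}-g_m\|_{1/\rho}^2+\tfrac12\|d_m^t\|_\rho^2.$$

Substitute these three relations into (7), sum over $t$, and use (6) and (9). The terms $S_t$ are absorbed, leaving

$$\sum_{t=1}^T\Big[\mathcal L(x^t,y^t,g)+\frac\mu2A(v^t)\Big]\le T\Big[G(u)+\frac{3\Delta}{256}\Big]+\Xi(g)+\frac{\Sigma}{128},\tag{10}$$

where $\Xi(g)=\frac12\operatorname{avg}\big[\|\lambda_m^0-g_m\|_{1/\rho}^2-\|\lambda_m^T-g_m\|_{1/\rho}^2\big]$.

**Step 6: testing with $g=\lambda^*$.** Let $B=|\phi'(w/2)|\le2w^{1-\alpha}/(\alpha-1)$. Multipliers lie in $\mathcal B$, so $|\lambda_m^T-\lambda_m^0|\le B$. A coordinate with $\lambda_m^0-\lambda_m^*=\delta$ thus contributes at most

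$$\frac{\min\{\delta^2,B|\delta|\}}{\rho}\le\frac{4s^\alpha}{\alpha-1}H(\delta;w)$$

to client $m$'s term in $\Xi$. By (4) at $x=w$,

$$\Xi(\lambda^*)\le\frac{64s^\alpha(\Gamma_0+\eta)}{\alpha-1}\le\frac{T\Delta}{256}.$$

Next, $\mathcal L(x^t,y^t,\lambda^*)=\Gamma_t+G(x^*)+\langle\nabla G(x^*),y^t-x^*\rangle$. Use $y^t=(w+v^t)/2$, inequality (5) at $v^t$, and $G(u)\le(G(w)+G(x^*))/2$. This shows that the $t$-th summand of (10) is at least $G(u)+\Gamma_t-(\Gamma_0+\beta)/2$. Hence

$$\tfrac{127}{128}\Sigma\le2\Delta+T\big(\tfrac32+\tfrac4{256}\big)\Delta,\qquad\text{so}\qquad\Sigma\le2T\Delta.$$

**Step 7: testing with $g=\lambda^0$.** Let $\bar x_m$ and $\bar v$ be averages over $t=1,\dots,T$, and put

$$e_m=\bar y-\bar x_m=\frac{\lambda_m^T-\lambda_m^0}{\rho T}.$$

Then $|e_m|\le B/(\rho T)\le w/2$. Jensen's inequality and (10) give

$$\operatorname{avg}\Big[f_m(\bar x_m)+\langle\lambda_m^0,e_m\rangle+\frac T2\|e_m\|_\rho^2\Big]+\langle\bar c,\bar y\rangle+\frac\mu2A(\bar v)\le G(u)+\frac{7\Delta}{256}.\tag{11}$$

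Add the bounds (3) for $w+e_m$ and $w-e_m$, and apply (2) at $w-e_m$. Since $4w^{-\alpha}\le T\rho/2$,

$$f_m(w+e_m)\le f_m(w)+\langle\lambda_m^0,e_m\rangle+\tfrac T2\|e_m\|_\rho^2+\eta.$$

The point $w^+$ is the midpoint of $\bar x_m$ and $w+e_m$. Convexity and (11) now imply

$$2G(w^+)+\tfrac\mu2A(\bar v)\le G(w)+G(u)+\tfrac\Delta{32}\le\tfrac32G(w)+\tfrac12G(x^*)+\tfrac\Delta{32}.$$

Finally, $w^+=\frac34w+\frac14\bar v$ and $A$ is convex. Therefore

$$P(w^+)\le\tfrac34P(w)+\tfrac14\beta+\tfrac1{64}\Delta\le1.766\Delta.\qquad∎$$

### B.3 Local Steps and Restarts

**Proof for Lemma 4.** We first treat exact steps. Let $(\hat x,\hat\lambda)$ be the exact result of Steps 2 and 3 of Algorithm 1, given $\lambda_m^{t-1}\in\mathcal B$. Optimality gives (2) with $\eta=0$. It also gives $\hat\lambda\le\nabla f_m(\hat x)\le0$, with $\hat\lambda_i=\partial_if_m(\hat x)$ whenever $\hat x_i>w_i/2$. In the other coordinates $\hat x_i\le y_i^t$, so $\hat\lambda_i\ge\lambda_{m,i}^{t-1}$. By Lemma 1, $\hat\lambda\in\mathcal B$.

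For the finite implementation we run the method with $2D$ in place of $D$, which leaves slack for errors in the first center. Write "poly" for $\Lambda^{O(1)}$. The points of $\mathcal X$ have polynomially bounded entries, because $D_\phi(x,y)\ge(x-2y)y^{1-\alpha}/4$.

*Centers.* Replace each center $w$ by $(1-\nu)w+\nu x_\circ$, and then by the nearest point of a public $\nu^3$-net of $\mathcal X$ in the maximum norm. The function $P$ is convex and $P(x_\circ)\le\text{poly}$. By Lemma 1, its gradient is at most $\text{poly}/\nu^2$ on $\mathcal X\cap\{x\ge\nu x_\circ/2\}$. A suitable $\nu=1/\text{poly}$ therefore raises $P$ by at most $0.01\Delta$. A center now takes $O(d\log\Lambda)$ bits, and $w$, $\rho$, $B$ and their reciprocals are polynomially bounded.

*Linear terms.* By Lemma 1, one gradient at a large multiple of $\mathbf 1$ approximates $c_m$ to any accuracy. An error of $1/\text{poly}$ in $\bar c$ adds at most $\eta$ to (7). The bound $\Sigma\le2T\Delta$ survives, and the final bound becomes $1.766\Delta+\eta/2\le1.77\Delta$.

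*Multipliers.* On $Q$, the local objective is $1$-strongly convex and $(1+4s^\alpha)$-smooth in $\|\cdot\|_\rho$. Accelerated gradient descent with feasible queries reduces its error by a constant factor every $O(s^{\alpha/2})$ steps [12, Chapter 3]. The minimizer is poly-Lipschitz in $y^t$ and $c_m$. Thus $O(s^{\alpha/2}\log\Lambda)$ steps, using a rounded $y^t$, determine $\hat\lambda$ to accuracy $1/\text{poly}$.

The client subtracts its error bound, rounds down, and clips below at $-B$. This gives an $O(d\log\Lambda)$-bit vector $\lambda\in\mathcal B$ with $0\le\hat\lambda-\lambda\le1/\text{poly}$. For the analysis, define $x$ by the identity in Step 3 of Algorithm 1, so that $x=\hat x+(\hat\lambda-\lambda)/\rho\ge\hat x$. Since $f_m$ is nonincreasing, every $u\in Q$ satisfies

$$f_m(u)\ge f_m(\hat x)+\langle\hat\lambda,u-\hat x\rangle\ge f_m(x)+\langle\lambda,u\rangle-\langle\hat\lambda,\hat x\rangle.$$

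So (2) holds with error $\langle\hat\lambda,\hat x\rangle-\langle\lambda,x\rangle$. Because $\hat x\le y^t+B/\rho\le\text{poly}$, this error can be made smaller than $\eta$. The vector $\lambda_m^0$ is rounded in the same way, with $x=\hat x=w$. ∎

**Proof for Corollary 5.** The optimality condition for the first center $w$ is

$$\langle\nabla G(x_\circ),w-x^*\rangle+(1+\mu_0)A(w)\le0.$$

Moreover, $G(w)-G(x^*)\le\langle\nabla G(x_\circ),w-x^*\rangle+D_h(w,x_\circ)$. Together these give

$$P(w)\le D_h(x^*,x_\circ)+\beta\le2\Delta_0.$$

In every stage $\beta\le\Delta_j$, and in (C) lowering $\mu$ lowers $P$. Theorem 2, including the rounding of the center, turns $P\le2\Delta_j$ into $P\le1.78\Delta_j\le2\Delta_{j+1}$. Since $P\ge F-F(x^*)$, the output is $\epsilon$-optimal.

Stage $j$ uses $O(\mu_j^{-\gamma}/(\alpha-1))$ rounds, each with $O(\mu_j^{-\gamma/2}\log\Lambda)$ gradients. In (C) these costs grow geometrically and the last weight is $\Omega(\epsilon/D)$. In (SC) there are $O(\log(2D/\epsilon))$ stages of equal length. Undoing the normalization $L=1$ gives the claim. ∎

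## Appendix C. Proof for Theorem 6

In pointer chasing, Alice holds $\pi_A:[N]\to[N]$ and Bob holds $\pi_B:[N]\to[N]$. A *path* is a sequence $\xi=(\xi_0,\dots,\xi_k)$ in $[N]$ with $\xi_0=1$. Alice owns the odd levels and Bob the even ones. A path is *consistent* for a player if, at each level $j$ that the player owns, $\xi_j$ is the image of $\xi_{j-1}$ under the player's map. Exactly one path $\xi^*$ is consistent for both. We use the following result.

**Fact** [14, Corollary 1.3]. *Every randomized $(k-1)$-message protocol in which Alice speaks first and which computes $\xi_k^*\bmod2$ with error at most $1/3$ uses $\Omega(N/k+k)$ bits.*

**Step 1: supports.** Let $k$ be even, let $n=\lfloor d/(256k^2)\rfloor$, and let $N$ be the largest even integer not exceeding $e^{n/(128k)}$. There are maps $U:[N]\to[128k]^n$ and $V:[N]\to\{0,1\}^n$ such that, for distinct arguments, the $U$-words agree in at most $n/(32k)$ positions and the $V$-words differ in at least $n/4$ positions. Indeed, for independent uniform words, Chernoff bounds [9] give failure probabilities at most $e^{-n/(64k)}$ and $e^{-n/8}$ per pair, and a union bound applies.

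Use the coordinates $[k]\times[n]\times[128k]\times\{0,1\}$ and ignore any remaining ones. The first index is the *level*. For a path $\xi$, define

$$S_\xi=\{(j,r,U(\xi_{j-1})_r,V(\xi_j)_r)\}_{j,r},\qquad Z_\xi=\{(j,r,U(\xi_{j-1})_r,1-V(\xi_j)_r)\}_{j,r}.$$

These sets are disjoint, and each has $n$ elements per level.

**Step 2: scalar building blocks.** Let $a(t)=t$ on $(0,1]$, $a(t)=t-(t-1)^2/2$ on $[1,2]$, and $a(t)=3/2$ for $t\ge2$. For $\theta\in[0,1]$, put

$$\psi_\pm(t,\theta)=\pm\theta a(t)+\tfrac14\theta(1-\theta)a(t)^\alpha+2(t-a(t)).$$

Both functions are $C^1$. For $t\in(0,1)\cup(1,2)$, direct differentiation gives

$$0\le\psi_{tt}\le16t^{-\alpha},\qquad|\psi_{t\theta}|\le2,\qquad-\psi_{\theta\theta}=a(t)^\alpha/2\ge t^\alpha/4.$$

For $t>2$ we have $\psi_{tt}=\psi_{t\theta}=0$ and $\psi_{\theta\theta}<0$. Thus $\psi_\pm$ is convex in $t$. Also $\psi_{tt}+\psi_{t\theta}^2/|\psi_{\theta\theta}|\le32t^{-\alpha}$, so $32\phi(t)-\psi_\pm(t,\theta)$ is jointly convex.

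**Step 3: the local functions.** For a distribution $p$ on paths, let $\theta_i(p)=\Pr_{\xi\sim p}[i\in Z_\xi]$. Let the sign $\varsigma_i$ be $+1$ on odd levels and $-1$ on even levels. Define

$$F_A(x)=\max_p\Big\{\sum_i\psi_{\varsigma_i}(x_i,\theta_i(p))+\frac n{16}\Pr_{\xi\sim p}[\xi_k\text{ is odd}]\Big\},\qquad F_B(x)=\max_p\sum_i\psi_{-\varsigma_i}(x_i,\theta_i(p)).$$

Each maximum ranges over distributions on that player's consistent paths.

Both functions are convex. The functions $32h-F_A$ and $32h-F_B$ are convex because they are partial minima of jointly convex functions. Two convex functions with a differentiable sum are differentiable, so $F_A$ and $F_B$ are differentiable.

Give each function, multiplied by $M/\lfloor M/2\rfloor\le3$, to $\lfloor M/2\rfloor$ clients, and give zero to any remaining client. Then $F=F_A+F_B$ and $L=96$.

**Step 4: the optimal value.** Let $\chi=\xi_k^*\bmod2$. Taking the point mass at $\xi^*$ in both maxima shows that $F\ge\chi n/16$ everywhere.

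Set $b=(16k)^{-1/\alpha}\le1/4$ and $x_\circ=b\mathbf 1$. Let $x^*$ equal $1$ on $S_{\xi^*}$ and $b$ elsewhere. We claim that $F(x^*)=\chi n/16$.

We have $\theta_i(1-\theta_i)\le\Pr_{\xi\sim p}[i\in Z_\xi\triangle Z_{\xi^*}]$. Hence Alice's sum at $x^*$ is at most $\mathbb E_{\xi\sim p}W(\xi)$, where

$$W(\xi)=\sum_{i\in Z_\xi}\varsigma_ix_i^*+\frac14\sum_{i\in Z_\xi\triangle Z_{\xi^*}}(x_i^*)^\alpha.$$

Since $k$ is even, $W(\xi^*)=0$. Let $\xi\ne\xi^*$ be consistent for Alice, and let $o_j$ count the elements of $Z_\xi\cap S_{\xi^*}$ at level $j$. Using $2knb^\alpha=n/8$ and $b\le1/4$, we get

$$W(\xi)\le\frac n{32}+\frac54\sum_{j\text{ odd}}o_j-\frac12\sum_{j\text{ even}}o_j.$$

At an odd level, $\xi_{j-1}=\xi^*_{j-1}$ forces $\xi_j=\xi_j^*$ and $o_j=0$. If instead $\xi_{j-1}\ne\xi^*_{j-1}$, then $o_j\le n/(32k)$. The first level at which the paths differ is even, and there $o_j\ge n/4$. Hence

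$$W(\xi)\le\frac n{32}+\frac n{32}-\frac n8=-\frac n{16}.$$

It follows that $F_A(x^*)\le\chi n/16$. Exchanging the parities gives $F_B(x^*)\le0$. This proves the claim, so $x^*$ is a minimizer.

**Step 5: the reduction.** Take $\epsilon=n/64$ and $D=kn\int_b^1t^{-\alpha}dt\ge D_h(x^*,x_\circ)$. Then

$$\frac{LD}{\epsilon}=6144\,k\int_b^1t^{-\alpha}dt=\begin{cases}O_\alpha(k^{2-1/\alpha})&\text{if }\alpha>1,\\O(k\log k)&\text{if }\alpha=1.\end{cases}$$

Choose the largest even $k$ for which this ratio is at most $\kappa/4$. Then $k\le\kappa$, and $k$ is at least of the order claimed in the theorem.

Alice and Bob can simulate a $T$-round protocol with $2T$ messages by exchanging their clients' uploads and using shared randomness. Both then know $\hat x$. If $\hat x$ is $\epsilon$-optimal, then

$$\lfloor F_A(\hat x)/\epsilon\rfloor+\lfloor F_B(\hat x)/\epsilon\rfloor\in\{4\chi-1,\,4\chi,\,4\chi+1\}.$$

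Alice sends her integer modulo $8$, and Bob announces $\chi$.

If $2T+2\le k-1$, the Fact forces $\Omega(N/k)$ bits. But $\log N=\Omega(d/k^3)=\Omega(C^{3/4}d^{1/4})$, so for large $C$ this exceeds the available $2^{d^{1/4}}+4$ bits. Hence $T\ge k/2-1$.

For (SC), add $\mu D_h(\cdot,x_\circ)$ to every client, with $\mu=\epsilon/(2D)$. The new condition number is $2LD/\epsilon+1\le\kappa$. The new objective has a minimizer in the open orthant, because $F$ is Lipschitz and bounded below, $D_h(\cdot,x_\circ)$ is coercive, and $\phi'(0^+)=-\infty$. Comparison with $x^*$ shows that this minimizer has divergence at most $D$ from $x_\circ$. A $\mu D$-optimal point of the new problem is $\epsilon$-optimal for $F$, so the same bound applies. ∎
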